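# Online Convex Optimization with Sparse Gradients: Minimax Regret with Fewer Samples than Nonzeros

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zeroth-order online convex optimization in $\mathbb R^d$ when every gradient has at most $s$ nonzero entries. The CONGO algorithms of Carleton et al. achieve $O(\sqrt T)$ regret by recovering the gradient on every round from $O(s\log(ed/s)+\log T)$ function samples. We show that recovery is unnecessary. With any number $k\ge4$ of samples per round, the minimax regret is $\Theta(\min\{T,\sqrt{T(1+s/k)}\})$, with no logarithmic factor and no dependence on $d$. The algorithm uses nonadaptive measurements and does not need to know $s$. Two samples also give dimension-free regret, but at the strictly worse rate $\sqrt{sT\min\{s,\log T\}}$, which we prove optimal for long horizons in high dimension. These bounds assume exact function values. We also give algorithms that tolerate inverse-polynomial errors in the values, for every $k\ge3$, and lose at most a factor $O(\sqrt{\log T})$.

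## 1 Introduction

In zeroth-order online convex optimization (OCO), a controller faces a sequence of unknown convex costs and can evaluate each at only a few points. In large systems such as queueing networks, the cost often responds to just $s$ of the $d$ controls, although the relevant controls change over time. This raises the question of how the best possible regret depends on the number $k$ of samples per round. We are especially interested in $k\ll s$, where no single gradient can be reconstructed.

**Related Work on Zeroth-Order Optimization with Sparse Gradients:** Without sparsity, $d+1$ samples give the full-information rate [Agarwal et al., 2010], and $k\ge2$ samples give regret $O(\sqrt{T(1+d/k)})$ [Duchi et al., 2015]. The main result of Carleton et al. [2025, Theorems 1 and 3] is that $O(s\log(ed/s)+\log T)$ samples give $O(\sqrt T)$ regret under sparsity. For a fixed objective, Qiu and Tong [2024] use $O(s\log\log(d/s))$ adaptive samples per step. With unlimited precision, $2s$ linear measurements determine an $s$-sparse vector [Foucart and Rauhut, 2013, Chapter 2]. All of these recovery methods need at least $s$ samples. Appendix A discusses further work and the origins of our tools.

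**Our Contributions:** We replace gradient recovery by sampling from the gradient's support. This yields the following regret bounds, each capped at $T$.

| Samples per round | Regret | Optimality |
|---|---|---|
| any $k\ge4$ | $\sqrt{T(1+s/k)}$ | tight for all $d,s,k,T$ |
| $k=3$ | $\sqrt{sT\log\log T}$ | within $\sqrt{\log\log T}$ |
| $k=2$ | $\sqrt{sT\min\{s,\log T\}}$ | tight for $d\ge T\ge s^{40}$ |

In particular, four samples give $O(\sqrt{sT})$ regret in every dimension. For $T\ge s$, order $s$ samples are necessary and sufficient for the $O(\sqrt T)$ guarantee of CONGO.

The last row shows a separation that is absent from the dense rate. For $d\ge T\ge\max\{s^{40},e^s\}$, going from two samples to four improves the minimax regret from $\Theta(s\sqrt T)$ to $\Theta(\sqrt{sT})$.

Finally, the gain over CONGO does not depend on unlimited precision. With inverse-polynomial evaluation errors, three samples give $O(\sqrt{sT\log T})$ regret, and the optimal rate is attained once $k\ge C\log T$.

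## 2 Problem formulation

*System model and sequence of events:* We use the model of Carleton et al. with an explicit sample budget. There are $T\ge3$ rounds. On round $t$ the controller picks $x_t\in\mathcal K$. An adversary who knows $x_t$ and the past then picks $f_t:\mathbb R^d\to\mathbb R$, and the controller pays $f_t(x_t)$. The controller learns about $f_t$ only through $k$ evaluations, possibly adaptive, at points within distance $D$ of $x_t$. These points may lie outside $\mathcal K$. An evaluation at $x_t$ counts toward the budget, and we write $m=k-1$.

*Assumptions:* Norms are Euclidean unless marked otherwise, and $1\le s\le d$. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Constraint Set Properties).** $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

**Assumption 2 (Function Properties).** Each $f_t$ is convex, $G$-Lipschitz and $L$-smooth. For $x\in\mathcal K$, the gradient $\nabla f_t(x)$ is $s$-sparse, that is, it has at most $s$ nonzero entries.

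Increasing $L$ if necessary, we take $L\ge G/D$.

*Control strategy:* Given an estimate $\hat v_t$ of $v_t=\nabla f_t(x_t)/G$, our algorithms take the projected step
$$x_{t+1}=\Pi_{\mathcal K}(x_t-\eta_t\hat v_t),\qquad \eta_t=D\Big(2\sum_{u\le t}\|\hat v_u\|^2\Big)^{-1/2},\tag{1}$$
and do not move while the sum is zero.

*Performance metric:* The regret is
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x),$$
which never exceeds $GDT$. We write $R_k^*(T)$ for the minimax value of $\mathbb ER(T)$ over all randomized controllers when $\mathcal K$ is a Euclidean ball of diameter $D$.

## 3 Motivating example

Suppose the entries of a perturbation have widely separated magnitudes, in random order. The change in cost is then dominated by one random coordinate of the gradient's support. The scale of the change identifies that coordinate, and its leading digits give the partial derivative.

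Descending along this coordinate is not enough. Let the gradient be $e_1/4$ on odd rounds. On even rounds let it be $-e_1/2$ plus $s-1$ small entries elsewhere. Its first coordinate averages $-1/8$. A uniformly sampled nonzero entry contributes on average $\frac12(\frac14-\frac1{2s})$ to that coordinate, which has the wrong sign when $s>2$.

The controller must therefore reweight by the current size of the support, which it does not know. The cost of this correction is what separates two samples from four.

## 4 Framework and Algorithms

We keep the four-step structure of CONGO. Fix a round and drop the index $t$, so that $v$ is $s$-sparse and $\|v\|\le1$.

**(i) Measurement Matrix Generation:** For an accuracy $\beta\in(0,1/2]$, set $B=2(d+1)/\beta$ and $\Lambda=B^3$. To form a row, draw independent standard exponential variables $X_0,\dots,X_d$ and set $a_i=X_i^{-\Lambda}$. Index $0$ is a dummy coordinate, with $v_0=1$ and $e_0=0$.

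**(ii) Measurement Procedure:** To measure along $a\in\mathbb R^d$ with tolerance $\zeta\le1$, compute
$$\frac{f(x+ha)-f(x)}{Gh},\qquad h=\frac{G\zeta}{L(1+\|a\|^2)}.\tag{2}$$
The perturbation has length at most $D$. By smoothness, (2) is within $\zeta/2$ of $\langle a,v\rangle$. It remains within $\zeta$ if each evaluation has error at most $G^2\zeta^2/(4L(1+\|a\|^2))$. A budget of $k$ samples allows $m$ measurements.

**(iii) Gradient Estimation:** Measure along $(a_1,\dots,a_d)$ with $\zeta=e^{-B}B^{-\Lambda}$, add $a_0$, and call the result $y$. Among the indices $j\in\{0,\dots,d\}$ with $a_j\ge|y|/2$, take the one with the smallest $a_j$. Return
$$\hat z=(y/a_j)e_j,\qquad \hat\tau=|y|^{-1/\Lambda},$$
or $(0,1)$ if these are undefined. We call this a *draw*. The vector $\hat z$ samples the support, while $\hat\tau$ carries information about its size.

**Lemma 1.** There are a number $W\in[1,s+1]$ determined by $v$ and $\Lambda$, and a pair $(z,\tau)$ determined also by the $X_i$, such that:

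- (a) $z$ and $\tau$ are independent, $\|z\|\le1$, and $\tau$ is exponential with rate $W$.
- (b) $\|W\mathbb Ez-v\|\le\beta$, $\|W\mathbb Ez\|\le1$, and $\mathbb E\|z\|^2\le1/W$.
- (c) $\mathbb E\|2z\|^2\le2\|v\|^2$. If $v$ is 1-sparse, then $\|2\mathbb Ez-v\|\le\beta$.
- (d) With probability at least $1-\beta$, both $\|\hat z-z\|\le\beta$ and $|\hat\tau-\tau|\le\beta$.

For the smallest budgets we remove bias by extrapolation. Given an integer $r\ge1$, let $p=r/(16s)$ and define, for $1\le j\le r$,
$$\vartheta_j=\frac{(2j-1)\pi}{4r},\qquad p_j=p\sin^2\vartheta_j,\qquad b_j=\frac{(-1)^{j+1}\cot\vartheta_j}{r},\qquad b_*=\sum_{j=1}^r\frac{|b_j|}{\sqrt{p_j}}.$$

**Lemma 2.** Every polynomial $Q$ of degree less than $r$ satisfies $\sum_jb_jQ(p_j)=Q(0)$. Moreover, $|b_j|\le2$, $\;0\le b_1+\dots+b_j\le2$, $\;p_1\ge1/(64rs)$, and $b_*\le20\sqrt{rs}$.

Let $v_S$ denote $v$ with the coordinates outside $S$ set to zero. We can measure $v_S$ because $\langle a,v_S\rangle=\langle a_S,v\rangle$. The next lemma turns an estimator for 1-sparse vectors into one for $s$-sparse vectors.

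**Lemma 3.** Let $\Psi$ be a randomized map on the unit ball with $\mathbb E\|\Psi(u)\|^2\le2\|u\|^2$ for all $u$, and $\|\mathbb E\Psi(u)-u\|\le\beta$ for 1-sparse $u$. Let $r\le s$. Choose $j$ with probability $|b_j|/(b_*\sqrt{p_j})$, include each coordinate in $S$ independently with probability $p_j$, and set
$$\tilde v=\operatorname{sign}(b_j)\,b_*\,\Psi(v_S)/\sqrt{p_j}.\tag{3}$$
Then $\mathbb E\|\tilde v\|^2\le800rs$ and $\|\mathbb E\tilde v-v\|\le s\beta+6rse^{-r}\mathbf 1\{r<s\}$.

**(iv) Gradient Descent Update:** Apply (1).

### 4.1 Construction of the variants

Set $\beta=(dkT)^{-C_0}$ for a sufficiently large absolute constant $C_0$, and let $r_0=\lceil10\log(2sT)\rceil$.

**SAMPLE-4** (for $k\ge4$) makes $m$ independent draws and returns
$$\hat v=\frac{m-1}{\hat\tau_1+\dots+\hat\tau_m}\cdot\frac{\hat z_1+\dots+\hat z_m}{m}.$$
It does not use $s$.

**SAMPLE-3** makes two independent draws and, with $r=r_0$, returns
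$$\hat v=\frac{\hat z_1}{\hat\tau_1+\hat\tau_2}\sum_{j=1}^rb_j\mathbf 1\{\hat\tau_1+\hat\tau_2>p_j\}.$$

**SAMPLE-2** uses (3) with $r=\min\{s,r_0\}$. For $\Psi(v_S)$ it substitutes $2\hat z$, obtained from one draw on $v_S$.

The last two variants avoid the heavy-tailed rows and measure with tolerance $\zeta=\beta$.

**RATIO** averages $\lfloor m/2\rfloor$ independent copies of (3), with $r=\min\{s,r_0\}$ and the following map $\Psi(u)$. Draw independent uniform signs $\sigma_i$, and measure $y_1=\sum_i\sigma_iu_i$ and $y_2=\sum_ii\sigma_iu_i$. Draw $U$ uniformly from $[-1/4,1/4]$, and let $j\in[d]$ be nearest to $y_2/y_1+U$. Output $\sigma_jy_1e_j$, or $0$ if $y_1=0$.

**SPLIT** includes each coordinate in $S$ independently with probability $\pi_0=\min\{1,m/(100s)\}$ and then tests $S$. A test of a set $A$ has three steps:

1. Measure $y_1=\sum_{i\in A}v_i$ and $y_2=\sum_{i\in A}iv_i$. Form the candidate $w=y_1e_j$, where $j\in[d]$ is nearest to $y_2/y_1$. If $y_1=0$, take $w=0$.
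2. Draw $\gamma$ uniformly from $[-1,1]^d$ and measure $y_3=\langle\gamma,v_A\rangle$.
3. Accept $w$ if $|y_3-\langle\gamma,w\rangle|\le20d\zeta$. Otherwise split $A$ in two by independent fair coins and test both parts.

The estimate is the sum of the accepted candidates divided by $\pi_0$, or $0$ if the budget runs out.

## 5 Theoretical results

We begin with a general regret bound, apply it to the variants, and give lower bounds. Appendix B contains the proofs.

The general bound of Carleton et al. requires each estimate to be close to the gradient. Ours requires only that it be close to a nearly unbiased random vector.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon=T^{-2}$ and $V\ge1$. Suppose that on each round there is a random vector $\tilde v_t$ such that, conditionally on the past and on $f_t$,
$$\|\mathbb E\tilde v_t-v_t\|\le\varepsilon,\qquad\mathbb E\|\tilde v_t\|^2\le V,\qquad\mathbb P(\|\hat v_t-\tilde v_t\|>\varepsilon)\le\varepsilon.$$
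Then update (1) satisfies $\mathbb ER(T)\le8GD\sqrt{VT}$.

**Theorem 2.** Under Assumptions 1 and 2, SAMPLE-4, SAMPLE-3 and SAMPLE-2 respectively satisfy
$$\mathbb ER(T)\le CGD\cdot\begin{cases}\sqrt{T(1+s/k)},&k\ge4,\\ \sqrt{sT\log\log T},&k=3,\\ \sqrt{sT\min\{s,\log T\}},&k=2.\end{cases}$$

The lower bounds apply to every controller, including those that sample adaptively within a round. They use oblivious adversaries with affine costs.

**Theorem 3.**

- (a) For all $d\ge s$, $k$ and $T$, we have $R_k^*(T)\ge cGD\min\{T,\sqrt{T(1+s/k)}\}$.
- (b) If $d\ge T\ge s^{40}$, then $R_2^*(T)\ge cGD\sqrt{sT\min\{s,\log T\}}$.

Theorems 2 and 3 thus determine $R_k^*(T)$ up to absolute constants for every $k\ge4$, and for $k=2$ in the range of (b).

Part (a) is the dense rate of Duchi et al. [2015] in dimension $s$. We include a proof because our model requires an almost sure Lipschitz bound and permits adaptive samples. Part (b) needs a new construction, in which a varying support size hides the mean gradient.

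**Theorem 4.** There are absolute constants $C_1,C_2$ for which the following holds. Let Assumptions 1 and 2 hold, and let each evaluation have an arbitrary error of size at most $(G^2/L)(dkT)^{-C_1}$.

- (a) If $3\le k<C_2\log T$, then RATIO satisfies $\mathbb ER(T)\le CGD\sqrt{T(1+s\log(T)/k)}$.
- (b) If $k\ge C_2\log T$, then SPLIT satisfies $\mathbb ER(T)\le CGD\sqrt{T(1+s/k)}$.

## 6 Conclusion and limitations

With four or more exact samples per round, an unknown and changing support of size $s$ costs only a constant factor more than a known, fixed one. With two samples it provably costs more.

**Limitations:** A factor $\sqrt{\log\log T}$ remains open for $k=3$, and Theorem 3(b) covers only long horizons. Theorem 2 uses polynomially many bits of each function value, whereas Theorem 4 needs only logarithmically many. We do not know whether the extra factor in Theorem 4(a) is necessary. As in the theory for CONGO, we assume exact sparsity and do not treat noise of constant size. We report no experiments.

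## A Related works

***Sparse Zeroth-Order Optimization:*** Wang et al. [2018] and Cai et al. [2022] apply sparse recovery to a fixed objective. Balasubramanian and Ghadimi [2018] and Roy et al. [2019] give two-point guarantees with polylogarithmic dependence on $d$. These concern a fixed objective or a sequence of limited variation, under additional hypotheses such as $\ell_\infty$ regularity.

***Sampling and Sketching:*** Li and Zhang [2013] use extremely heavy-tailed measurements for full sparse recovery. Sampling a coordinate by random rescaling comes from the streaming literature [Andoni et al., 2011; Jayaram and Woodruff, 2018]. The estimator $(m-1)/\sum_l\tau_l$ of the size of a set is due to Cohen [1997]. SAMPLE-4 combines these ideas, using the fact that one measurement supplies both a coordinate and an independent observation about the support size. Locating a coordinate from a ratio of measurements is standard [Indyk et al., 2011; Qiu and Tong, 2024], as is random splitting [Capetanakis, 1979].

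***Polynomial and Information Methods:*** Lemma 2 is classical Chebyshev interpolation. Wu and Yang [2019] use polynomial approximation for both upper and lower bounds on support-size estimation. Lemma 4 below is a van Trees argument [Gill and Levit, 1995]. Barnes et al. [2020] similarly bound the trace of the Fisher information under restricted observations.

## B Proofs

### B.1 Proof of Lemma 1

For $0\le i\le d$, let $w_i=|v_i|^{1/\Lambda}\in[0,1]$ and $\tau_i=X_i/w_i$, with $\tau_i=\infty$ if $v_i=0$. Let $J$ minimize $\tau_i$, and set
$$W=\sum_{i=0}^dw_i\in[1,s+1],\qquad\tau=\tau_J,\qquad z=v_Je_J.$$
Then $\mathbb P(J=i,\tau>t)=(w_i/W)e^{-Wt}$, which gives (a).

We have $W\mathbb Ez=(w_iv_i)_{i\ge1}$ and $\mathbb E\|z\|^2=\sum_{i\ge1}w_iv_i^2/W$. Also,
$$\sum_{i\ge1}(1-w_i)|v_i|\le\frac1\Lambda\sum_{i\ge1}|v_i|\log\frac1{|v_i|}\le\frac d\Lambda\le\beta.$$
This gives (b). For (c), note that $w_i/W\le w_i/(1+w_i)\le1/2$. If $v=v_ie_i$, then $W=1+w_i$ and $0\le1-2w_i/W\le1-w_i$.

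For (d), consider the following conditions:

- $X_i\le B$ for all $i$.
- $|\log(\tau_i/X_j)|\ge B^{-2}$ and $|\log(\tau_i/\tau_j)|\ge B^{-2}$ whenever $v_i\ne0$ and $j\ne i$.

The density of $\log X_j$ is at most $1/2$. Hence the probability that some condition fails is at most $(d+1)e^{-B}+2(d+1)^2B^{-2}\le\beta$.

Suppose they all hold. Put $A=a_J|v_J|=\tau^{-\Lambda}$, so that $A\ge a_0\ge B^{-\Lambda}$. Every other term $a_i|v_i|=\tau_i^{-\Lambda}$ is at most $e^{-B}A$, and so is the measurement error. Thus
$$y=a_Jv_J(1+\kappa),\qquad|\kappa|\le(d+1)e^{-B}\le\beta/2.$$
It follows that $|\hat\tau-\tau|\le4B|\kappa|/\Lambda\le\beta$, and that $a_J\ge|y|/2$.

If the decoder selects $J$, then $\|\hat z-z\|\le|\kappa|$. If it selects $j\ne J$, then $a_J\ge a_j\ge|y|/2>e^{-B}A$. The ratio $a_j/A=(\tau_J/X_j)^\Lambda$ lies outside $(e^{-B},e^B)$, so $a_J\ge a_j\ge e^BA$. Therefore $\|z\|+\|\hat z\|\le3e^{-B}\le\beta$. ∎

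### B.2 Proof of Lemma 2

The points $\xi_j=1-2p_j/p=\cos2\vartheta_j$ are the zeros of the Chebyshev polynomial $\mathsf T_r$. At $\xi=1$, the $j$th Lagrange basis polynomial equals
$$\frac{\mathsf T_r(1)}{\mathsf T_r'(\xi_j)(1-\xi_j)}=\frac{(-1)^{j+1}\sin2\vartheta_j}{2r\sin^2\vartheta_j}=b_j.$$
This proves the identity.

Since $\sin\vartheta_j\ge(2j-1)/(2r)$, we have $b_1\le2$ and $p_1\ge p/(4r^2)=1/(64rs)$. The $b_j$ alternate in sign and decrease in magnitude, which bounds their partial sums. Finally,
$$b_*\le\frac{4r}{\sqrt p}\sum_j\frac1{(2j-1)^2}\le\frac{5r}{\sqrt p}=20\sqrt{rs}.\qquad∎$$

### B.3 Proof of Lemma 3

Given $j$, we have $\mathbb E\|\Psi(v_S)\|^2\le2p_j$. Hence $\mathbb E\|\tilde v\|^2\le2b_*^2\le800rs$.

Let $F(t)=\mathbb E\Psi(v_S)$ when coordinates are kept with probability $t$, so that $\mathbb E\tilde v=\sum_jb_jF(p_j)/p_j$. The function $F$ is a polynomial of degree at most $s$. It satisfies $F(0)=0$ and $F'(0)=\sum_{i:v_i\ne0}\mathbb E\Psi(v_ie_i)$, so $\|F'(0)-v\|\le s\beta$. If $r=s$, Lemma 2 applied to $F(t)/t$ gives $\mathbb E\tilde v=F'(0)$.

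In general, $F$ is the restriction to the diagonal of the multilinear extension of $S\mapsto\mathbb E\Psi(v_S)$. Its $\ell$th derivative is a sum of at most $s^\ell$ mixed partial derivatives. Each is an average of signed sums of $2^\ell$ vectors of norm at most $\sqrt2$. Thus $\|F^{(\ell)}\|\le\sqrt2(2s)^\ell$ on $[0,1]$.

Let $F_r$ be the degree-$r$ Taylor polynomial of $F$ at $0$. For $0<t\le p$,
$$\frac{\|F(t)-F_r(t)\|}{t}\le3s\frac{(2sp)^r}{r!}\le3s(e/8)^r\le3se^{-r}.$$
Apply Lemma 2 to $F_r(t)/t$ and use $\sum_j|b_j|\le2r$. ∎

### B.4 Proof of Theorem 1

We use the standard analysis of adaptive step sizes. Nonexpansiveness of the projection and telescoping give, for every $x\in\mathcal K$,
$$\sum_t\langle\hat v_t,x_t-x\rangle\le\frac{D^2}{2\eta_T}+\sum_t\frac{\eta_t}2\|\hat v_t\|^2\le\sqrt2D\Big(\sum_t\|\hat v_t\|^2\Big)^{1/2}.$$
Let $\xi_t$ be $\tilde v_t$ minus its conditional mean. On the event that $\|\hat v_t-\tilde v_t\|\le\varepsilon$ for all $t$, convexity yields
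$$\frac{R(T)}G\le\sqrt2D\Big(\sum_t\|\tilde v_t\|^2\Big)^{1/2}+\Big|\sum_t\langle\xi_t,x_t-x_1\rangle\Big|+D\Big\|\sum_t\xi_t\Big\|+\varepsilon D(\sqrt{2T}+2T).$$
The $\xi_t$ are martingale differences with second moments at most $V$. The first three terms therefore have total expectation at most $(2+\sqrt2)D\sqrt{VT}$. The last term is at most $D$. The complementary event has probability at most $\varepsilon T$, so it contributes at most $\varepsilon T\cdot GDT=GD$ to $\mathbb ER(T)$. ∎

### B.5 Proof of Theorem 2

In each variant, define $\tilde v$ by replacing every $(\hat z,\hat\tau)$ with the pair $(z,\tau)$ of Lemma 1. We check the hypotheses of Theorem 1. For $k\le3$ we may assume $s\le T$, since otherwise $R(T)\le GDT$ suffices. Then $r_0=O(\log T)$. In all cases $6r_0se^{-r_0}\le\varepsilon/2$.

*Moments for $k\ge4$.* The sum $\bar\tau$ of the $m$ exponential times is Gamma distributed with shape $m$ and rate $W$. It is independent of the average $\bar z$ of the $m$ vectors. Since $m\ge3$,
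$$\mathbb E\frac{m-1}{\bar\tau}=W,\qquad\mathbb E\Big(\frac{m-1}{\bar\tau}\Big)^2=\frac{m-1}{m-2}W^2\le2W^2.$$
By Lemma 1(b), the bias is at most $\beta$ and $\mathbb E\|\bar z\|^2\le W^{-2}+(mW)^{-1}$. We can therefore take $V=2(1+(s+1)/m)$.

*Moments for $k=3$.* Now $\bar\tau$ has density $W^2te^{-Wt}$, and $\tilde v=\omega(\bar\tau)z_1$ with $\omega(t)=t^{-1}\sum_jb_j\mathbf 1\{t>p_j\}$. Hence
$$\mathbb E\omega(\bar\tau)=W\sum_jb_je^{-Wp_j}.$$
Since $W\le2s$, on $[0,p]$ the function $e^{-Wt}$ is within $(2sp)^r/r!\le e^{-r}$ of its Taylor polynomial of degree $r-1$. By Lemmas 1 and 2, the bias is at most $\beta+2re^{-r}\le\varepsilon$.

Lemma 2 also gives $|\omega(t)|\le2t^{-1}\mathbf 1\{t>p_1\}$. Using $e^{-u}\le1/(1+u)$, and then monotonicity in $W$, we get
$$\mathbb E\|\tilde v\|^2\le4W\int_{p_1}^\infty\frac{e^{-Wt}}t\,dt\le4W\log\Big(1+\frac1{Wp_1}\Big)\le8s\log(1+32r).$$
Thus $V=O(s\log\log T)$.

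*Moments for $k=2$.* By Lemma 1(c), the map $\Psi=2z$ satisfies the hypotheses of Lemma 3. The bias is at most $\varepsilon$, and $V=800s\min\{s,r_0\}$.

*Closeness.* The conclusion of Lemma 1(d) holds for all draws, except with probability $m\beta$. For $k=2$ it gives $\|\hat v-\tilde v\|\le2\beta b_*/\sqrt{p_1}\le320rs\beta$.

For $k\ge3$, the density of $\bar\tau$ is at most $W\le d+1$. Hence $\bar\tau\ge\beta^{1/4}$, except with probability $(d+1)\beta^{1/4}$. For $k=3$ we also exclude the event that $\bar\tau$ is within $2\beta$ of some $p_j$, which has probability at most $4r(d+1)\beta$.

Outside these events, the computed sum of times differs from $\bar\tau$ by at most $m\beta\le\bar\tau/2$, and no indicator changes. So $\|\hat v-\tilde v\|\le4m^2\sqrt\beta$. For $C_0$ large enough, the errors and the total failure probability are at most $\varepsilon$. ∎

### B.6 Proof of Theorem 3

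By scaling and translation, let $G=1$ and let $\mathcal K$ be the unit ball. All sampled points then have norm at most $3$. Our costs depend only on the first $n\le d$ coordinates, and we identify points with their projections onto $\mathbb R^n$.

#### B.6.1 Additional lemma

**Lemma 4.** Let an admissible affine cost, with gradient $g\in\mathbb R^n$, be determined by a hidden variable with law $P_\theta$, where $\theta\in[-\sigma,\sigma]^n$. Suppose $P_\theta$ has a positive density that can be differentiated in $\theta$ under the integral. Let $S_\theta$ be the gradient in $\theta$ of its logarithm. Suppose also that:

1. $\mathbb E_\theta g=\alpha(\theta)\theta$ for scalars $\alpha(\theta)\ge\alpha_0>0$.
2. For every deterministic rule for making $k$ evaluations, the answers $O$ satisfy $\mathbb E_\theta\|\mathbb E_\theta[S_\theta\mid O]\|^2\le I$.
3. $\sigma^2\le n/(4TI)$.

Then $R_k^*(T)\ge\alpha_0\sigma T\sqrt n/4$.

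*Proof.* Draw $\theta$ uniformly from the cube, and then draw the costs independently from $P_\theta$. Condition on the controller's random seed. Comparing with the point $-\theta/\|\theta\|$, and using $\|\theta\|+\langle\theta,x_t\rangle\ge0$, we get
$$\mathbb ER(T)\ge\alpha_0\sum_t\mathbb E\big[\|\theta\|+\langle\theta,x_t\rangle\big].$$
Here $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt n=\sigma\sqrt n/2$.

Let $S_{\theta,u}$ and $O_u$ be the score and answers on round $u$, and put $\Delta_t=\sum_{u<t}\mathbb E_\theta[S_{\theta,u}\mid O_1,\dots,O_u]$. Given $O_1,\dots,O_u$, later answers are independent of the hidden variable of round $u$. Therefore
$$\partial_{\theta_i}\mathbb E_\theta x_{t,i}=\mathbb E_\theta[x_{t,i}\Delta_{t,i}].$$
The summands of $\Delta_t$ are martingale differences, so $\mathbb E_\theta\|\Delta_t\|^2\le TI$. Integration by parts in each $\theta_i$ now gives
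$$|\mathbb E\langle\theta,x_t\rangle|=\Big|\mathbb E\sum_i\frac{\sigma^2-\theta_i^2}2x_{t,i}\Delta_{t,i}\Big|\le\frac{\sigma^2}2\sqrt{TI}\le\frac{\sigma\sqrt n}4.\qquad∎$$

#### B.6.2 Proof of part (a)

Take $n=s$ and $\sigma\le1$. Let $Y\sim N(\theta,\mathrm{Id}_s)$ and $f=\langle g,\cdot\rangle$, where
$$g=\frac{\iota Y}{4\sqrt s},\qquad\iota=\mathbf 1\{\|Y\|\le4\sqrt s\}.$$
The score is $Y-\theta$.

*Information.* Let $O'$ be the answers that the same sampling rule would receive from $\langle Y,\cdot\rangle/(4\sqrt s)$. Then $O$ is a function of $(O',\iota)$.

Let $\Pi$ project onto the span of the points sampled in producing $O'$. Apply Gram–Schmidt to these points in order. Given the earlier answers, each new direction reveals one fresh standard Gaussian coordinate of $Y-\theta$. Hence $\Pi(Y-\theta)$ is determined by $O'$ and has second moment at most $k$. Given $O'$, the remainder $\xi=(\mathrm{Id}-\Pi)(Y-\theta)$ is standard Gaussian on the orthogonal complement.

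Given $O'$, the vector $\mathbb E[\xi\mid O',\iota]$ has mean zero and takes at most two values, so it lies on a line through the origin. By Jensen's inequality along that line, its second moment is at most $1$. Another application of Jensen's inequality shows that we can take $I=k+1$.

*Mean.* By symmetry, $\mathbb E_\theta g$ is parallel to $\theta$. Let $\mu=\|\theta\|\le\sqrt s$. Split $Y$ into its coordinate $Y_1\sim N(\mu,1)$ along $\theta$ and an independent orthogonal part $Y_\perp$. With $\varphi$ the standard normal density,
$$\mathbb E[Y_1;|Y_1|\le b]=\mu\,\mathbb P(|Y_1|\le b)-\varphi(b-\mu)+\varphi(b+\mu).$$
This is nonnegative for all $b\ge0$, since the density of $Y_1$ at $y\ge0$ is at least its density at $-y$. For $b\ge\mu+2$ it is at least $0.95\mu-4\varphi(2)\mu\ge\mu/2$.

By Markov's inequality, $\|Y_\perp\|^2\le7s$ with probability at least $6/7$. In that case $(16s-\|Y_\perp\|^2)^{1/2}\ge3\sqrt s\ge\mu+2$. So we can take $\alpha_0=1/(10\sqrt s)$.

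Lemma 4 with $\sigma=\min\{1,\sqrt{s/(4T(k+1))}\}$ gives $R_k^*(T)\ge\sigma T/40$. Independent uniform gradients $\pm e_1$ give the usual bound $R_k^*(T)\ge c\sqrt T$. The larger of the two bounds proves (a). ∎

#### B.6.3 Proof of part (b)

Let $r=\lfloor\min\{s/4,(\log_2T)/540\}\rfloor$. If $r=0$, then $\min\{s,\log T\}=O(1)$ and part (a) suffices. Otherwise set
$$\Gamma=16^rs,\qquad M=\Gamma^2rs^4,\qquad n=M^5.$$
Then $M^6\le s^{36}2^{54r}\le T$, and in particular $n\le d$. We show that $R_2^*(T)\ge c\sqrt{rsT}$.

**Step 1: a polynomial concentrated near zero.** We construct $H(u)=\sum_{\ell=0}^{s-1}h_\ell(1-u)^\ell$ such that
$$H(0)=1,\qquad\sum_\ell|h_\ell|\le16^r,\qquad0\le H(u)\le\frac C{(1+rsu)^2}\quad\text{on }[0,1].\tag{4}$$
Let $q=\lfloor(s-1)/(2r)\rfloor\ge s/(4r)$, and define
$$Q(u)=\frac1q\sum_{j=1}^q(1-u)^j,\qquad P(x)=\frac{x(1-\mathsf T_r(x))}{r^2(1-x)},\qquad H(u)=P(Q(u))^2.$$
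The degree of $H$ is at most $2rq\le s-1$, and $H(0)=P(1)^2=1$.

The Chebyshev recurrence bounds the sum of the absolute coefficients of $\mathsf T_r$ by $3^r$. The corresponding sum for $P$ is at most $(1+3^r)/r\le4^r$. As a polynomial in $1-u$, $Q$ has nonnegative coefficients summing to one. This gives the coefficient bound in (4).

For $u>0$ we have $Q(u)\le1/(qu)$. If $qu\le2$, each $j\ge q/2$ satisfies $1-(1-u)^j\ge ju/(1+ju)\ge qu/4$, so $1-Q(u)\ge qu/8$. Together these give $Q/(1-Q)\le8/(qu)$ for all $u\in(0,1]$.

On $[0,1]$ we have $|\mathsf T_r|\le1$ and $|\mathsf T_r'|\le r^2$, so $0\le P(x)\le\min\{1,2x/(r^2(1-x))\}$. Hence $P(Q(u))\le\min\{1,64/(rsu)\}$, which completes (4).

**Step 2: the adversary.** Under $P_0$, draw the following independently and uniformly:

- $N$ from $\{0,\dots,s-1\}$;
- indices $J_0,\dots,J_{s-1}$ from $[n]$;
- values $U_0,\dots,U_{s-1}$ from $[-1,1]$;
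- an offset $b$ from $[-M,M]$.

Let $f(x)=\langle g,x\rangle+b$, where $g=s^{-1/2}\sum_{j=0}^NU_je_{J_j}$ if $J_0,\dots,J_N$ are distinct, and $g=0$ otherwise. This cost is admissible. Set
$$\chi_\ell=sh_\ell/\Gamma\in[-1,1],\qquad Z=\chi_N\operatorname{sign}(U_0)e_{J_0}.$$
For $\|\theta\|_\infty\le1/2$, let $P_\theta$ have density $1+\langle\theta,Z\rangle$ with respect to $P_0$. Unsubscripted expectations below are under $P_0$. By construction,
$$\mathbb E[\chi_N(1-u)^N]=H(u)/\Gamma.\tag{5}$$

By the symmetry of the $U_j$ and of the indices,
$$\mathbb E_\theta g=\mathbb E[\langle\theta,Z\rangle g]=\frac{\theta}{2n\sqrt s}\,\mathbb E[\chi_N;\,J_0,\dots,J_N\text{ distinct}].$$
A repeated index has probability at most $s^2/n\le1/(2\Gamma)$, and $\mathbb E\chi_N=1/\Gamma$. We can therefore take $\alpha_0=1/(4\Gamma n\sqrt s)$.

**Step 3: reduction to one linear measurement.** The score is $Z/(1+\langle\theta,Z\rangle)$. Writing $\bar Z=\mathbb E[Z\mid O]$, we have
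$$\mathbb E_\theta\|\mathbb E_\theta[S_\theta\mid O]\|^2=\mathbb E\frac{\|\bar Z\|^2}{1+\langle\theta,\bar Z\rangle}\le2\mathbb E\|\bar Z\|^2.$$
Let the first sample be at $x$, with answer $o$, and let the second be at $x'(o)$. The answers are equivalent to $o$ and $\langle a,g\rangle$, where $a=x'(o)-x$.

Since $|\langle g,x\rangle|\le3$, the density of $o$ given $(g,Z)$ equals $1/(2M)$ throughout $|o|\le M-3$. Conditioning on such a value of $o$ leaves the law of $(g,Z)$ unchanged. The other values have probability $3/M$. Thus
$$\mathbb E\|\bar Z\|^2\le\frac3M+\sup_a\mathcal I(a),\qquad\mathcal I(a)=\mathbb E\big\|\mathbb E[Z\mid\langle a,g\rangle]\big\|^2.\tag{6}$$

**Step 4: the information in one measurement.** Fix $a$, and relabel the coordinates so that $|a_1|\ge\dots\ge|a_n|$. Let $\Phi(y)=\mathbb E[Z\mid\sqrt s\langle a,g\rangle=y]$, choosing a version with $\|\Phi\|\le1$ everywhere. Put
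$$Y'=\sum_{j=1}^Na_{J_j}U_j,\qquad Y=a_{J_0}U_0+Y'.$$
Unless an index repeats, $Y=\sqrt s\langle a,g\rangle$. Hence both $\mathbb E\langle Z,\Phi(Y)\rangle$ and $\mathbb E\|\Phi(Y)\|^2$ equal $\mathcal I(a)+O(s^2/M)$. The first can be written as
$$\mathbb E\langle Z,\Phi(Y)\rangle=\frac1n\sum_iR_i,\qquad R_i=\mathbb E[\chi_N\operatorname{sign}(U_0)\Phi_i(a_iU_0+Y')].$$
If $a_i=0$, then $R_i=0$. For $a_i\ne0$, say that $j$ is *comparable* to $i$ if $1/M\le|a_j/a_i|\le M$. Call $i$ *crowded* if more than $M^4$ indices are comparable to it, and *isolated* otherwise.

*Crowded indices.* For $\ell\in\mathbb Z$, let $\mathcal C_\ell=\{i:M^{\ell-1}<|a_i|\le M^\ell\}$. If $i\in\mathcal C_\ell$, the density of $a_iU_0$ is at most $M$ times that of $M^\ell U_0$. Therefore
$$\sum_{i\in\mathcal C_\ell}|R_i|\le M\,\mathbb E\sum_{i\in\mathcal C_\ell}|\Phi_i(M^\ell U_0+Y')|\le M\sqrt{|\mathcal C_\ell|}.$$
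If $\mathcal C_\ell$ contains a crowded index, then $n_\ell=|\mathcal C_{\ell-1}\cup\mathcal C_\ell\cup\mathcal C_{\ell+1}|$ exceeds $M^4$. The right side is then at most $n_\ell/M$. Since $\sum_\ell n_\ell\le3n$, crowded indices contribute at most $3/M$ to $n^{-1}\sum_iR_i$.

*Isolated indices.* Fix an isolated $i$, and condition on $N,J_1,\dots,J_N$. Except with probability $sM^4/n=s/M$, none of these indices is comparable to $i$. There are then two cases.

- Some $J_j<i$. Then $|a_{J_j}|>M|a_i|$. For any fixed $U_0$, adding $a_iU_0$ changes the law of $Y'$ by $O(1/M)$ in total variation. Since $\operatorname{sign}(U_0)$ has mean zero, the conditional expectation defining $R_i$ is $O(1/M)$.
- Every $J_j>i$. Then $|Y'|\le s|a_i|/M$. Translating $\mathbf 1_{[-1,1]}$ or $\operatorname{sign}\cdot\mathbf 1_{[-1,1]}$ by $\delta$ changes it by $O(|\delta|)$ in $L^1$. So deleting $Y'$ changes the conditional expectation of $\operatorname{sign}(U_0)\Phi_i(a_iU_0+Y')$ by $O(s/M)$. The same holds for $\Phi_i(a_iU_0+Y')^2$.

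Write $u_i=i/n$ and $\phi_i=(\mathbb E\Phi_i(a_iU_0)^2)^{1/2}$. Given $N$, all of $J_1,\dots,J_N$ exceed $i$ with probability $(1-u_i)^N$. By (5),
$$R_i=\frac{H(u_i)}\Gamma\,\mathbb E[\operatorname{sign}(U_0)\Phi_i(a_iU_0)]+O(s/M).$$
With $\delta_0=Cs^2/M$ for a sufficiently large $C$, we conclude that
$$\mathcal I(a)\le\frac1{\Gamma n}\sum_{i\text{ isolated}}H(u_i)\phi_i+\delta_0.\tag{7}$$

Next we bound $\mathbb E\|\Phi(Y)\|^2$ from below. For each pair $(i,j)$, consider the event that $j\le N$, that $J_j=i$, and that all the other indices among $J_0,\dots,J_N$ exceed $i$. These events are disjoint. On each one with $i$ isolated, use $\|\Phi\|^2\ge\Phi_i^2$ and the second case above, with $j$ in the role of $0$. This gives
$$\frac1n\sum_{i\text{ isolated}}\rho(u_i)\phi_i^2\le\mathcal I(a)+\delta_0,\qquad\rho(u)=\mathbb E[(N+1)(1-u)^N].\tag{8}$$
Keeping only the terms with $Nu\le1/2$ shows that $\rho(u)\ge s/(16(1+su)^2)$. By (4), and by comparing a decreasing sum with its integral,
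$$A^2:=\frac1{\Gamma^2n}\sum_{i=1}^n\frac{H(u_i)^2}{\rho(u_i)}\le\frac C{\Gamma^2s}\int_0^1\frac{du}{(1+rsu)^2}\le\frac C{\Gamma^2rs^2}.$$
Cauchy–Schwarz applied to (7) and (8) gives $\mathcal I(a)\le A\sqrt{\mathcal I(a)+\delta_0}+\delta_0$. Hence
$$\mathcal I(a)\le A^2+3\delta_0\le\frac C{\Gamma^2rs^2}.$$

**Step 5: conclusion.** By Step 3 and (6), we can take $I=C_3/(\Gamma^2rs^2)$ for an absolute constant $C_3\ge1$. Set $\sigma^2=n/(4TI)$. Then $\sigma^2\le M^6/(4T)\le1/4$, so $P_\theta$ is defined on the whole cube. Lemma 4 gives
$$R_2^*(T)\ge\frac{\alpha_0\sigma T\sqrt n}4=\frac{\sqrt{rsT}}{32\sqrt{C_3}}.\qquad∎$$

### B.7 Proof of Theorem 4

Both variants measure along vectors with $\|a\|^2\le d^3$. By (2), if $C_1$ is large enough relative to $C_0$, every measurement has error at most $\zeta=\beta$. We again check the hypotheses of Theorem 1.

**(a)** We may assume $s\le kT$, so that $r_0=O(\log T)$. Let $\tilde v$ be the output of RATIO with the same random choices and exact linear measurements. The exact map satisfies $\mathbb E\|\Psi(u)\|^2=\|u\|^2$, and $\Psi(u)=u$ for 1-sparse $u$. Lemma 3 and independence give bias at most $\varepsilon$ and
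$$\mathbb E\|\tilde v\|^2\le4+\frac{800rs}{\lfloor m/2\rfloor}=O\Big(1+\frac{s\log T}k\Big).$$

For closeness, let $\lambda=\zeta^{1/3}$, and let $y_1,y_2$ be the exact measurements in one copy. If $|y_1|\le\lambda$, the exact and computed values of $\Psi$ differ by at most $3\lambda$.

Otherwise, since $|y_2|\le d^2$, the errors change $y_2/y_1$ by at most $4d^2\lambda$. Because of the random shift $U$, the selected index changes with probability at most $8d^2\lambda$. If it does not change, the outputs differ by at most $\zeta$.

Since $b_*/\sqrt{p_1}\le160rs$, we get $\|\hat v-\tilde v\|\le480rs\lambda$, except with probability $8md^2\lambda$. Both quantities are at most $\varepsilon$ for large $C_0$.

**(b)** Take $\tilde v=v_S/\pi_0$. It is unbiased, with second moment at most $1/\pi_0=O(1+s/k)$. We establish two properties of a test.

First, a test accepts whenever $v_A=v_ie_i$ is 1-sparse. If $|v_i|>8d\zeta$, the measured ratio is within $2/7$ of $i$, so $\|w-v_A\|_1\le\zeta$. Otherwise $\|w-v_A\|_1\le17d\zeta$. In both cases the acceptance condition holds.

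Second, a candidate with $\|w-v_A\|_\infty>\sqrt\zeta$ is accepted with probability at most $21d\sqrt\zeta$. Indeed, acceptance requires $|\langle\gamma,v_A-w\rangle|\le21d\zeta$, and $\gamma$ is drawn after $w$ is fixed. The bound follows by conditioning on all coordinates of $\gamma$ except the one where $v_A-w$ is largest in magnitude.

The support size of $v_S$ has mean at most $m/100$. By a Chernoff bound it is at most $m/50$, except with probability $e^{-cm}$. Every rejected set contains at least two support elements, and its split divides them into two nonempty groups with conditional probability at least $1/2$. At most $m/50$ splits can do so. A second Chernoff bound shows that there are at most $m/7$ splits, except with probability $e^{-cm}$. The procedure then finishes within $3(1+2m/7)\le m$ measurements, provided $C_2$ is large.

The accepted sets partition $S$. Hence $\|\hat v-\tilde v\|\le m\sqrt{d\zeta}/\pi_0$, except with probability $2e^{-cm}+21md\sqrt\zeta$. For large $C_0$ and $C_2$, both quantities are at most $\varepsilon$, and Theorem 1 applies. ∎
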